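# Efficient inference for bicluster curves when the biclusters cannot be recovered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional biclustering groups samples and covariates simultaneously and assigns a mean curve to each block. The available likelihood theory for block parameters requires memberships that can be recovered without error. We study the critical regime, with $N$ samples, a proportional number of covariates, boundedly many measurements per curve, and curve differences of order $N^{-1/2}$. A positive fraction of the memberships then remains uncertain. We assume fixed numbers of clusters, i.i.d. memberships and designs, Gaussian errors with known covariance, and affinely independent row-average and column-average curves. For almost every signal strength, we prove that the observed-data likelihood is locally asymptotically normal, and we compute its Fisher information. The oracle rate survives, but the oracle variance does not. For curves in a fixed finite-dimensional space, one Newton step from a moment estimator is efficient and gives valid simultaneous confidence bands. This step uses posterior moments and is not claimed to run in polynomial time.

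*AMS 2020 subject classifications:* primary 62H30, 62R10; secondary 62F12

*Keywords:* Biclustering, Cavity method, Functional data, Latent block model, Local asymptotic normality

## 1. Introduction

A time-course expression study records a short, noisy curve for every gene in every sample. Biclustering reduces this array to groups of samples, groups of genes, and one temporal profile per block. Scientific conclusions are usually read from the profiles, so their standard errors matter. These should reflect the fact that some samples and genes cannot be assigned with confidence.

Fang et al. [12] estimate the groups and profiles by penalized fusion, and Bouveyron et al. [5] use a functional latent block model. The main theorem of [12] states that the oracle estimator, which knows the memberships, is a local minimizer of the fusion criterion with probability tending to one. With $N$ samples and $q\asymp N$ covariates, it allows the separation between curves to be of order $N^{-1/2}$. At that separation each row carries only bounded information about its membership, so no procedure can find the oracle partition. The theorem therefore leaves open what can be learned about the profiles.

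Existing likelihood theory does not settle this question. Bickel et al. [4] and Brault et al. [6] prove asymptotic normality in stochastic and latent block models by showing that the true labeling dominates the likelihood. The observed and oracle experiments then have the same information. In the critical regime, exponentially many labelings contribute. Unlike in an ordinary mixture, the likelihood does not factorize over rows or columns. The minimax results of [13] concern the whole mean array, and [8] shows that uniform estimation of block parameters can be slow near degenerate configurations. Neither gives a limit distribution.

A separate literature treats this regime with known parameters. Chen et al. [10] identify the limiting mutual information of finite-rank tensor models. Overlaps between posterior draws are known to concentrate [2,9]. For symmetric rank-one models, El Alaoui et al. [11] obtain their $N^{-1/2}$ fluctuation scale and study testing against pure noise, and Camilli et al. [7] prove a central limit theorem for overlaps with binary labels. These results do not compare nearby parameter values, as efficiency theory requires.

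In this article, we prove local asymptotic normality in the critical regime, under Conditions (C1)–(C4) below and for almost every signal strength. To our knowledge, this is the first such result for a block model in which both row and column memberships remain uncertain. One measurement per curve is enough, and the signal need not exceed any threshold. The information is given by a finite-dimensional formula. It yields efficiency bounds for arbitrary bounded perturbations of the curves, and we attain these bounds when the curves lie in a fixed finite-dimensional space.

The proof shows that the complete-data score is asymptotically Gaussian given the observations, in the spirit of Le Cam and Yang [15]. We use Talagrand's cavity method [17] in its planted form [11], with two further arguments. The first derives exponential concentration of overlaps from differentiability of the mutual information alone. The second uses a score identity to control the fluctuations that stability of the cavity equations does not control.

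Section 2 presents the model, estimator and main results. Section 3 quantifies the cost of unknown memberships, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2. Methods

### 2.1. Data and model settings

Sample $i\le N$ has label $z_i\in\{1,\dots,K_r\}$, and covariate $j\le q$ has label $w_j\in\{1,\dots,K_c\}$. Their indicator vectors are $x_i$ and $y_j$, and their distributions are $\pi$ and $\rho$. In cell $(i,j)$ we observe a vector $T_{ij}$ of times in $[0,1]$ and

$$Y_{ij}=g_{z_iw_j}(T_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}\mid T_{ij}\sim \mathrm N(0,V(T_{ij})). \tag{1}$$

Write $\mathcal D$ for all times and measurements. For bounded curves $\phi,\phi'$, define

$$\langle\phi,\phi'\rangle_{ij}=\phi(T_{ij})^\top V(T_{ij})^{-1}\phi'(T_{ij}),\qquad \langle\phi,\phi'\rangle=\mathrm E\langle\phi,\phi'\rangle_{ij}.$$

Set $n=(Nq)^{1/2}$. The critical regime is

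$$g_{kl}=g_0+n^{-1/2}f_{kl},\qquad f_{kl}=s^{1/2}f^\circ_{kl}, \tag{2}$$

where $g_0,f^\circ_{kl}$ are fixed bounded curves and $s>0$ is the signal strength.

A local parameter $\tau=(h,u,v)$ consists of bounded curves $h_{kl}$ and vectors with $\pi^\top u=\rho^\top v=0$. It specifies the model with parameters

$$g_{kl}+h_{kl}/n,\qquad \pi_k(1+u_k/\sqrt N),\qquad \rho_l(1+v_l/\sqrt q). \tag{3}$$

Let $L_N(\tau)$ be the likelihood ratio of $\mathcal D$ under (3) against $\tau=0$. If the labels were observed, the information would be

$$\mathcal I^{or}(\tau)=\sum_{k,l}\pi_k\rho_l\langle h_{kl},h_{kl}\rangle+\sum_k\pi_ku_k^2+\sum_l\rho_lv_l^2 .$$

### 2.2. Information under uncertain memberships

The quality of the best possible classification is described by

$$Q_r=\lim \mathrm E\{\mathrm E(x_1|\mathcal D)\mathrm E(x_1|\mathcal D)^\top\},\qquad Q_c=\lim \mathrm E\{\mathrm E(y_1|\mathcal D)\mathrm E(y_1|\mathcal D)^\top\}. \tag{4}$$

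Exact recovery would give $\mathrm{diag}(\pi)$ and $\mathrm{diag}(\rho)$. For arrays of curves $h,f$, define

$$[h,f]_r(C)_{kk'}=\sum_{l,l'}\langle h_{kl},f_{k'l'}\rangle C_{ll'},\qquad [h,f]_c(R)_{ll'}=\sum_{k,k'}\langle h_{kl},f_{k'l'}\rangle R_{kk'}.$$

With $\alpha=\lim q/N$, put $\Gamma_r=\alpha^{1/2}[f,f]_r(Q_c)$ and $\Gamma_c=\alpha^{-1/2}[f,f]_c(Q_r)$.

In the *single-row experiment*, an indicator $x$ is drawn from $\pi$, and $\Gamma_r^{1/2}x$ is observed in standard Gaussian noise. Let $m_r$ and $\Sigma_r=\mathrm{diag}(m_r)-m_rm_r^\top$ be its posterior mean and covariance. Define $m_c,\Sigma_c$ in the same way from $(\rho,\Gamma_c)$.

We work with pairs of square matrices $A=(A_r,A_c)$. Operations act componentwise, traces are summed over the two components, and $A\cdot B=\mathrm{tr}(A^\top B)$. Define

$$\mathcal A A=([f,f]_r(A_c),[f,f]_c(A_r)),\qquad \mathcal RA=\mathrm E(\Sigma A\Sigma),\qquad \mathcal NA=\mathcal RA-\mathrm E(\Sigma A^\top mm^\top).$$

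For $\tau=(h,u,v)$, let

$$B=(\alpha^{1/4}[h,f]_r(Q_c),\ \alpha^{-1/4}[h,f]_c(Q_r)),\qquad B'=(\mathbf 1u^\top,\mathbf 1v^\top),\qquad D=B-B',$$

and $\langle h,h\rangle_Q=\sum\langle h_{kl},h_{k'l'}\rangle (Q_r)_{kk'}(Q_c)_{ll'}$. The information in $\mathcal D$ will be shown to be

$$\mathcal I(\tau)=\langle h,h\rangle_Q+\sum_k\pi_ku_k^2+\sum_l\rho_lv_l^2+\mathrm{tr}\{D\,(\mathrm{Id}-\mathcal N\mathcal A)^{-1}\mathcal ND\}. \tag{5}$$

The first term is the information of a regression on membership probabilities. The last accounts for the dependence of those probabilities on the parameters. Its inverse operator describes the feedback between rows and columns.

### 2.3. Computation

Suppose that the curves lie in a space $\mathcal S$ with a bounded basis $\phi_1,\dots,\phi_p$, orthonormal for $\langle\cdot,\cdot\rangle$. A spline space with fixed knots is the main example. Let $\beta_{kl}$ be the coefficient vector of $g_{kl}$, and put

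$$\theta_{kl}=n^{1/2}\Big(\beta_{kl}-\sum_{k',l'}\pi_{k'}\rho_{l'}\beta_{k'l'}\Big),\qquad \bar a_k=\Big(1,\sum_l\rho_l\theta_{kl}\Big),\qquad \bar b_l=\Big(1,\sum_k\pi_k\theta_{kl}\Big).$$

Given the labels, $\check\beta_{ij}=(\phi_e(T_{ij})^\top V(T_{ij})^{-1}Y_{ij})_{e\le p}$ is unbiased for $\beta_{z_iw_j}$. Let $\bar\beta$ be its grand mean and $W_{ij}=n^{1/2}(\check\beta_{ij}-\bar\beta)$.

**Algorithm 1.**

1. Split the rows, and also the columns, into three nearly equal parts. Let $a_i^{(e)}$ be the mean of $(1,W_{ij})$ over the $e$th part of the columns. Define $b_j^{(e)}$ analogously.
2. Average $a_i^{(1)}\otimes a_i^{(2)}$ and $a_i^{(1)}\otimes a_i^{(2)}\otimes a_i^{(3)}$ over $i$, and symmetrize, to estimate $\sum_k\pi_k\bar a_k^{\otimes2}$ and $\sum_k\pi_k\bar a_k^{\otimes3}$. Recover $(\pi_k,\bar a_k)$ by whitening and diagonalizing a random slice [1]. Do the same for the columns.
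3. Average $W_{ij}\otimes a_i^{(2)}\otimes b_j^{(2)}$ over $i,j$ in the first parts to estimate $\sum\pi_k\rho_l\theta_{kl}\otimes\bar a_k\otimes\bar b_l$. Solve for $\tilde\theta$ by least squares, and set $\tilde\beta_{kl}=\bar\beta+n^{-1/2}\tilde\theta_{kl}$.
4. Take one Newton step on the observed log-likelihood from $(\tilde\beta,\tilde\pi,\tilde\rho)$.

Steps 1–3 are a method of moments in the tradition of [1,3] and take polynomial time. Step 4 requires posterior moments of the complete-data score and Hessian [16]. Our results concern their exact values.

### 2.4. Statistical properties

We use the following conditions.

(C1) $K_r,K_c\ge2$ are fixed, and $q=\lfloor\alpha N\rfloor$ with $\alpha>0$. The labels are independent, and $\pi,\rho$ have positive entries.

(C2) The $T_{ij}$ are i.i.d. with a known law, have bounded length, and are independent of the labels.

(C3) Given the labels and times, the errors are independent across cells and distributed as in (1). The covariance $V$ is known, with eigenvalues bounded away from zero and infinity.

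(C4) The curves $f^\circ_{k\cdot}=\sum_l\rho_lf^\circ_{kl}$, $k\le K_r$, are affinely independent with respect to $\langle\cdot,\cdot\rangle$. So are $f^\circ_{\cdot l}=\sum_k\pi_kf^\circ_{kl}$, $l\le K_c$.

Condition (C2) covers a common grid, randomly missing measurements, and a single random time per curve. Condition (C3) allows correlation within curves. Condition (C4) is where functional data help. It holds generically in any curve space of dimension at least $\max(K_r,K_c)-1$, whereas scalar data can satisfy it only with two clusters in each direction.

**Proposition 1.** *Under (C1)–(C4), there is a set $\mathcal G\subset(0,\infty)$ with Lebesgue-null complement such that the following holds for $s\in\mathcal G$. The limits (4) exist, are positive definite, and satisfy*

$$Q_r=\mathrm E(m_rm_r^\top),\qquad Q_c=\mathrm E(m_cm_c^\top). \tag{6}$$

*Moreover, $\mathrm{Id}-\mathcal N\mathcal A$ is invertible.*

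In particular, $\mathrm{tr}\,Q_r<1$. Two posterior draws disagree on a row with limiting probability $1-\mathrm{tr}\,Q_r$, so any classifier errs with at least half this probability, even with known parameters.

**Theorem 1.** *Assume (C1)–(C4) and $s\in\mathcal G$. For every fixed $\tau$, under (2),*

$$\log L_N(\tau)=\Delta_N(\tau)-\tfrac12\mathcal I(\tau)+o_P(1),\qquad \Delta_N(\tau)\rightsquigarrow \mathrm N(0,\mathcal I(\tau)),$$

*where the score $\Delta_N$ is linear in $\tau$ and $\mathcal I$ is given by (5).*

The convolution and local minimax theorems [18, Section 3.11] therefore apply. The next result attains their bound in $\mathcal S$. There we identify $\mathcal I$ with a matrix and $\Delta_N$ with a vector.

**Theorem 2.** *Assume in addition that $g_0$ and all $f^\circ_{kl}$ belong to the fixed space $\mathcal S$. Then $\mathcal I$ is nonsingular. After relabeling the clusters, the output of Algorithm 1 has local coordinates*

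$$\hat\tau=\mathcal I^{-1}\Delta_N+o_P(1)\rightsquigarrow \mathrm N(0,\mathcal I^{-1}),$$

*and is regular and efficient. The observed information in local coordinates converges in probability to $\mathcal I$. If $\mathrm{se}_{kl}(t)$ is the standard error obtained from its inverse, the bands*

$$\hat g_{kl}(t)\pm(\chi^2_{K_rK_cp,\,1-\gamma})^{1/2}\,\mathrm{se}_{kl}(t)$$

*cover all the curves at all times with asymptotic probability at least $1-\gamma$.*

These bands have the oracle order of width, $(Nq)^{-1/2}$. Constructing them does not require solving (6).

## 3. The cost of unknown memberships

Formula (5) is simplest for perturbations that introduce a new shape into the profiles.

**Corollary 1.** *Assume (C1)–(C4) and $s\in\mathcal G$.*

*(i) Let $\phi$ be bounded, with $\langle\phi,\phi\rangle=1$ and $\langle\phi,f_{kl}\rangle=0$ for all $k,l$. At rate $n$, the limit law of any regular estimator of $\langle g_{kl},\phi\rangle$ has variance at least*

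$$(Q_r^{-1})_{kk}(Q_c^{-1})_{ll}>\frac1{\pi_k\rho_l}. \tag{7}$$

*In the setting of Theorem 2, Algorithm 1 attains this bound if $\phi\in\mathcal S$.*

*(ii) For fixed $\tau$, $\mathcal I(\tau)=\mathcal I^{or}(\tau)+O(e^{-cs})$ for some $c>0$ as $s\to\infty$ in $\mathcal G$.*

The right side of (7) is the oracle variance. The losses from uncertain samples and uncertain covariates thus multiply, and both vanish exponentially fast as the signal grows.

This also limits the interpretation of [12, Theorem 2]. For balanced clusters and $q\asymp N$, its tuning conditions can be met when the separation is much larger than $p^{1/2}\log N/N$, where the spline dimension satisfies $p\ll N^{2/3}$. This includes (2) with smooth, distinct curves and a continuous design. The oracle estimator is then a local minimizer of the fusion criterion, yet no regular estimator has the oracle variance.

## 4. Discussion

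Under (C1)–(C4) and for almost every signal strength, bicluster profiles admit ordinary likelihood inference although the biclusters cannot be recovered. The effect of the uncertain memberships is to replace $\mathcal I^{or}$ by (5).

Several restrictions remain. We do not treat the exceptional signal strengths, which include any discontinuous phase transitions. Condition (C4) excludes pure interactions without main effects. The lower bounds are nonparametric, but attainment is proved only for a fixed basis. We also leave open unknown or non-Gaussian error laws, and whether Step 4 can be approximated accurately enough in polynomial time.

## Appendix A. Proofs

Conditions (C1)–(C4) are assumed throughout, and constants do not depend on $N$. An event is *overwhelming* if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

Let $\sigma^1=(z,w)$ be the true labels, and let $\sigma^2,\sigma^3,\dots$ be independent posterior draws. These *replicas* are i.i.d. given $\mathcal D$, so any one may be regarded as the truth. For $a\ne b$, their overlaps are

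$$R^{ab}=N^{-1}\sum_i x_i^ax_i^{b\top},\qquad C^{ab}=q^{-1}\sum_jy_j^ay_j^{b\top}.$$

For fixed bounded arrays $h,f$, put $\zeta_{ij}(\sigma,\sigma')=\langle h_{z_iw_j},f_{z_i'w_j'}\rangle_{ij}-\langle h_{z_iw_j},f_{z_i'w_j'}\rangle$. Hoeffding's inequality and a union bound give, for all sufficiently large $x$,

$$P\Big\{\max_{\sigma,\sigma'}\Big|\sum_{i,j}\zeta_{ij}\Big|>xN^{3/2}\Big\}\le e^{-cx^2N}. \tag{A.1}$$

After subtracting $g_0$ and whitening, the measurements have standard Gaussian noise. Suppose that part of the data consists of $t^{1/2}\mu_1(\sigma)$ and $(1-t)^{1/2}\mu_0(\sigma)$, each observed in such noise. Put $G^{ab}=\mu_1(\sigma^a)\cdot\mu_1(\sigma^b)-\mu_0(\sigma^a)\cdot\mu_0(\sigma^b)$. For a function $U$ of the times and the first $\nu$ replicas,

$$\frac{d}{dt}\mathrm E_tU=\mathrm E_t\{U\Lambda_\nu(G)\},\qquad \Lambda_\nu(G)=\sum_{a<b\le\nu}G^{ab}-(\nu-1)\sum_{a\le\nu}G^{a,\nu+1}+\binom\nu2G^{\nu+1,\nu+2}. \tag{A.2}$$

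To check this for one channel, let $\ell_t(\sigma)=\exp\{\mu_1(\sigma)\cdot\mathsf W_t-t|\mu_1(\sigma)|^2/2\}$, with $\mathsf W$ a Brownian motion. Draw replicas from the posterior given the other data, and let $\bar\ell_t$ be the average of $\ell_t$ under that posterior. Then $\mathrm E_tU=\mathrm E\{U\bar\ell_t^{1-\nu}\prod_{a\le\nu}\ell_t(\sigma^a)\}$, and Itô's formula gives (A.2).

If $G$ is bounded and $U\ge0$, Gronwall's inequality shows that all the $\mathrm E_tU$ are within constant factors of each other.

**Lemma 1.** *For all but countably many $s$, the limits (4) exist, and $|R^{12}-Q_r|+|C^{12}-Q_c|\le\varepsilon$ is overwhelming for each $\varepsilon>0$.*

**Proof.** We treat the rows. Regard the $f^\circ_{kl}$ as vectors in the Euclidean space they span. Let $M^a=(f^\circ_{z_i^aw_j^a})_{ij}$ and $M=M^1$. Give arrays the inner product $(M,M')=n^{-2}\sum\langle M_{ij},M'_{ij}\rangle$.

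For a unit vector $\phi$, let $\Pi_\phi$ replace each entry by the projection of its row average on $\phi$. Below, $\Pi$ is one of the orthogonal projections $\mathrm{Id}$, $\Pi_\phi$, $\mathrm{Id}-\Pi_\phi$, and

$$r_N(\Pi)=\mathrm E\|\Pi\{M-\mathrm E(M|\mathcal D)\}\|^2.$$

*Step 1: information densities.* Consider the data at strength $t$, possibly with one extra observation in standard Gaussian noise. This is either $(\delta/n)^{1/2}\Pi M$ or $(\delta^{1/2}c^\top x_i)_{i\le N}$. If $\mu$ is the full mean vector and $\xi$ is the noise, the information density is

$$J=-\log\sum_\sigma P(\sigma)\exp\big[\xi\cdot\{\mu(\sigma)-\mu(\sigma^1)\}-|\mu(\sigma)-\mu(\sigma^1)|^2/2\big].$$

Its mean is the mutual information, and it is $O(\sqrt N)$-Lipschitz in $\xi$.

The expected log-sum-exp of a Gaussian vector changes by at most the largest change in its means plus the largest change in its covariances. By (A.1), replacing every $\langle\cdot,\cdot\rangle_{ij}$ by $\langle\cdot,\cdot\rangle$ therefore changes $\mathrm E_\xi J$ by $O(\sqrt N)$ on an overwhelming event. After this replacement, changing one true label changes $\mathrm E_\xi J$ by $O(1)$. Gaussian concentration and the bounded differences inequality show that $|J-\mathrm EJ|\le\varepsilon N$ is overwhelming.

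We use the following case of the main theorem of [10]. Let $X$ have $N$ independent bounded rows, of finitely many types with converging proportions. For fixed matrices $A,H$, observe $N^{-1/2}X^{\otimes2}A$ and $XH$ in standard Gaussian noise. Then the mutual information divided by $N$ converges.

Apply this to the rows $(x_i,y_i)$, padded with zeros to $\max(N,q)$ rows. It shows that $\mathrm EJ/n$ converges when the extra observation is absent or of the second kind. Let $\iota(t)=\lim2\mathrm EJ/n$ when it is absent. This function is concave. Fix a point $s$ where it is differentiable.

*Step 2: small extra observations.* By the I-MMSE identity [14] and (A.1), the $t$-derivative of $2\mathrm EJ/n$ is the Bayes risk for $M$, up to $o(1)$. This risk decreases in $t$, so $r_N(\mathrm{Id})\to\iota'(s)$.

An extra observation adds at most $O(\delta N)$ to the mutual information. Integrating over $[s,s+\sqrt\delta]$, the risk at $s$ with that observation is at least

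$$\{\iota(s+\sqrt\delta)-\iota(s)-O(\delta)\}/\sqrt\delta-o(1).$$

By Pythagoras, the extra observation moves the posterior mean of $M$ by $o_\delta(1)$ in mean square. Here $o_\delta(1)$ vanishes when $N\to\infty$ and then $\delta\to0$.

*Step 3: no estimator beats the Bayes risk.* By an estimator we mean an array $\hat M$ of bounded norm, computed from $\mathcal D$ and independent randomness. We claim that

$$\|\Pi(M-\hat M)\|^2\ge r_N(\Pi)-\varepsilon\quad\text{is overwhelming}. \tag{A.3}$$

Let $Y'$ be an extra observation of the first kind. The increment of $J$ is $\log\{p(Y'|\sigma^1)/p(Y'|\mathcal D)\}$. It concentrates by Step 1. By the I-MMSE identity and Step 2, its mean is $(\delta n/2)\{r_N(\Pi)-o_\delta(1)\}$.

Let $\hat p$ be the Gaussian density of $Y'$ with $\hat M$ in place of $M$. Then

$$\log\{p(Y'|\sigma^1)/\hat p(Y')\}=(\delta n/2)\|\Pi(M-\hat M)\|^2+\xi',$$

where $\xi'$ is conditionally centered Gaussian with variance $O(N)$. Also, $\hat p(Y')/p(Y'|\mathcal D)$ has mean one, so it exceeds $e^{\varepsilon'N}$ with probability at most $e^{-\varepsilon'N}$. Taking $\delta$ and then $\varepsilon'$ small proves (A.3).

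*Step 4: one estimator attains the Bayes risk.* Let $\mu^\circ$ be the whitened mean at strength one. Using an independent Brownian bridge, embed the data in the path $t\mu^\circ(\sigma^1)+\mathsf W_t$, $t\le s$. Let $\hat\mu_t,\hat M_t$ be the posterior means at time $t$. Itô's formula gives the pointwise identity (see [19])

$$dJ=(\mu^\circ-\hat\mu_t)\cdot d\mathsf W_t+\tfrac12|\mu^\circ-\hat\mu_t|^2dt .$$

The martingale has quadratic variation $O(N)$. By (A.1), $|\mu^\circ-\hat\mu_t|^2=n\|M-\hat M_t\|^2+O(\sqrt N)$ for all $t$ on an overwhelming event. Put $\hat M=\delta^{-1}\int_{s-\delta}^s\hat M_t\,dt$. For small $\delta$, Step 1 and convexity show that

$$\|M-\hat M\|^2\le r_N(\mathrm{Id})+\varepsilon\quad\text{is overwhelming}. \tag{A.4}$$

*Step 5: overlaps.* Write $\approx$ for equality up to $O(\sqrt\varepsilon)$ on an overwhelming event. Combining (A.4) with (A.3) for $\Pi_\phi$ and its complement gives $\|\Pi_\phi(M-\hat M)\|^2\approx r_N(\Pi_\phi)$. Applying (A.3) to $\hat M\pm\sqrt\varepsilon\,\Xi$ gives $(M-\hat M,\Xi)\approx0$ for every estimator $\Xi$.

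Now $M^2$ is an estimator, and the two replicas can be exchanged. Hence $(M^1,LM^2)\approx(\hat M,L\hat M)$ for every deterministic linear map $L$ of bounded norm. In particular,

$$(M^1,LM^2)\approx(M^2,LM^1),\qquad (M^1,\Pi_\phi M^2)\approx\|\Pi_\phi M\|^2-r_N(\Pi_\phi).$$

Put $c(\phi)=(\langle\phi,f^\circ_{k\cdot}\rangle)_k$. The empirical proportions are overwhelmingly close to $\pi,\rho$. Taking $L$ to act on row averages, the first relation gives $c(\phi)^\top(R^{12}-R^{21})c(\phi')\approx0$. The second says that $c(\phi)^\top R^{12}c(\phi)$ is close to a deterministic number. By (C4), the $c(\phi)$ and $\mathbf 1$ span $\mathbb R^{K_r}$, and both margins of $R^{12}$ are close to $\pi$. Polarization gives $R^{12}\approx\mathrm ER^{12}$.

Finally, for $c=c(\phi)$, the variable $c^\top x_i$ differs from the $\phi$-coordinate of the $i$th row average by $O(N^{-1/2})$ in $L^2$. By Step 2, an extra observation of the second kind thus adds information

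$$(\delta N/2)\big[c^\top\{\mathrm{diag}(\pi)-\mathrm ER^{12}\}c+o_\delta(1)\big].$$

Divided by $N$, this converges for every $\delta$ by Step 1. Hence the symmetric matrix $\mathrm ER^{12}$, which is the expectation in (4), converges. □

From now on, put $Z^{ab}=(\sqrt N(R^{ab}-Q_r),\sqrt q(C^{ab}-Q_c))$ and $\omega_k=\mathrm E(1+|Z^{12}|)^k$. Splitting according to whether $|Z^{12}|\le\varepsilon\sqrt N$, Lemma 1 gives

$$N^{-1/2}\omega_{k+2}=o(\omega_{k+1}). \tag{A.5}$$

**Lemma 2.** *For $s$ as in Lemma 1, (6) holds and $Q_r,Q_c\succ0$. For almost every $s$, the spectral radius of $\mathcal R\mathcal A$ is less than one.*

**Proof.** Interpolate between the measurements in row $N$, at $t=1$, and the single-row experiment for $x_N$, at $t=0$. In (A.2),

$$G^{ab}=x_N^{a\top}\{N^{-1/2}(\mathcal AZ^{ab})_r+\eta^{ab}+O(N^{-1})\}x_N^b, \tag{A.6}$$

where $\eta^{ab}$ is the fluctuation caused by the times in row $N$. This $G$ is bounded. At $t=0$, the $x_N^a$ are independent of all other labels. Also, the times in row $N$ are then independent of all replicas, so $\eta^{ab}$ is conditionally centered with variance $O(1/N)$.

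It follows that $\mathrm E(x_N^1x_N^{2\top})=\mathrm E(m_rm_r^\top)+o(1)$, which is (6). Since $Q_c\succeq\rho\rho^\top$, Condition (C4) gives

$$a^\top\Gamma_ra\ge cs|a|^2\quad\text{whenever }\mathbf 1^\top a=0. \tag{A.7}$$

Thus $m_r$ has full support in the simplex, and $Q_r\succ0$. Columns are treated in the same way.

The matrices $Q_r,Q_c$ increase with $s$, so they are differentiable for almost every $s$. By (A.2), the derivative of $\mathrm E(mm^\top)$ with respect to $\Gamma$ is $\mathcal R$. Put $H=(Q_r+sQ_r',\ \alpha^{1/2}(Q_c+sQ_c'))\succ0$. Differentiating (6) gives

$$H-\mathcal R\mathcal AH=(Q_r,\alpha^{1/2}Q_c)\succ0.$$

Hence $\mathcal R\mathcal AH\preceq cH$ with $c<1$. The components of $\mathcal R$ and $\mathcal A$ are sums or averages of maps $X\mapsto FXF^\top$. They preserve the order on Hermitian matrices, so the spectral radius is at most $c$. □

Let $\mathcal G$ be the set of $s$ for which both lemmas give all their conclusions, and fix $s\in\mathcal G$.

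We need some notation for the linearized cavity equations. Let $\mathcal X_\nu$ consist of arrays $(A^{ab})_{a\ne b}$ of matrix pairs that satisfy $A^{ba}=A^{ab\top}$ and are invariant under permutations of the indices above $\nu$. Each has a unique decomposition

$$A^{ab}=A^0+A^a+(A^b)^\top+\tilde A^{ab},$$

where $A^a$ and $\tilde A^{ab}$ vanish if an index exceeds $\nu$. Put $X^a(A)=\sum_{b\ne a}\tilde A^{ba}-A^a$. Then $(\tilde A,X,A^0)$ are coordinates on the finite-dimensional space $\mathcal X_\nu$. The operator $\mathcal A$ acts on each coordinate separately, since it commutes with transposition.

For replicas $x^a$ in the single-row experiment and $\nu'\ge\max(\nu,a,b)$, define

$$(\mathcal TA)_r^{ab}=\mathrm E\{(x^ax^{b\top}-Q_r)\Lambda_{\nu'}(G)\},\qquad G^{cd}=x^{c\top}A_r^{cd}x^d,$$

and similarly for columns. Write $x^c=m+e^c$ and drop the subscript $r$. After averaging over its last two replicas, $\Lambda_{\nu'}(G)$ equals

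$$\sum_{c<d}e^{c\top}A^{cd}e^d+\sum_ce^{c\top}\Big\{\sum_{d\ge1}A^d+X^c(A)\Big\}^{\!\top}m+\sum_{c<d}m^\top\tilde A^{cd}m .$$

Given $m$, the $e^c$ are independent and centered with covariance $\Sigma$. Taking the expectation shows that $\mathcal T$ does not depend on $\nu'$, and that $(\mathcal TA)^a=\mathcal RA^a+(\mathcal R-\mathcal N)X^a(A)$. In our coordinates,

$$\widetilde{\mathcal TA}=\mathcal R\tilde A,\qquad X^a(\mathcal TA)=\mathcal NX^a(A),\qquad (\mathcal TA)^0=\mathcal RA^0+\text{a linear function of }(\tilde A,X). \tag{A.8}$$

For a polynomial $U$ in $(Z^{ab})_{a<b\le\nu}$, put $\Phi_U^{ab}=\mathrm E(Z^{ab}U)$, so that $\Phi_U\in\mathcal X_\nu$. Let $\nabla U\in\mathcal X_\nu$ have entries $\partial U/\partial Z^{ab}$ for $a<b\le\nu$, and zero when an index exceeds $\nu$. Finally, the complete-data score for the curves at replica $a$ is

$$S^a=n^{-1}\sum_{i,j}h_{z_i^aw_j^a}(T_{ij})^\top V(T_{ij})^{-1}\{Y_{ij}-g_{z_i^aw_j^a}(T_{ij})\}.$$

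Given $\sigma^a$ and the times, it is centered Gaussian with bounded variance.

**Lemma 3.** *(i) If $U$ is a polynomial of degree $k$ in the $Z^{ab}$, then*

$$\Phi_U=\mathcal T(\mathcal A\Phi_U+\mathrm E\nabla U)+o(\omega_{k+1}). \tag{A.9}$$

*(ii) If $U$ is a polynomial in the $Z^{bc}$ and $S^b$ with indices at most $\nu$, and $a\le\nu$, then*

$$\mathrm E(S^aU)=\sum_{b\le\nu}\mathrm E\Big(\kappa_N^{ab}\frac{\partial U}{\partial S^b}\Big)+\sum_{b\le\nu,\,b\ne a}\mathrm E\{B\cdot(Z^{ab}-Z^{a,\nu+1})U\}+\mathrm E(\varrho U). \tag{A.10}$$

*The $\kappa_N^{ab}$ are bounded and converge in probability to constants $\kappa^{ab}$, with $\kappa^{ab}=\langle h,h\rangle_Q$ for $a\ne b$. The remainder satisfies $|\varrho|\le CN^{-1/2}\sum_{b\le\nu+1,\,b\ne a}(1+|Z^{ab}|)^2+F_N$, where $F_N\to0$ in every $L^k$.*

**Proof.** (i) Put $\chi^{ab}=x_N^ax_N^{b\top}-Q_r$. By symmetry of the rows, $\mathrm E(Z_r^{ab}U)=\sqrt N\,\mathrm E(\chi^{ab}U)$. Let $U^-$ be $U$ with each $Z_r^{cd}$ replaced by $Z_r^{cd}-N^{-1/2}\chi^{cd}$. Taylor expansion gives

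$$\mathrm E(Z_r^{ab}U)=\sqrt N\,\mathrm E(\chi^{ab}U^-)+\sum_{c<d}\mathrm E\{\chi^{ab}(\chi^{cd}\cdot(\nabla U^-)_r^{cd})\}+O(N^{-1/2}\omega_k).$$

Use the interpolation (A.6). Expand the first expectation to first order at $t=0$, and replace the others by their values at $t=0$. By (A.2), the Gronwall comparison and Hölder's inequality, the total error is $O(N^{-1/2}\omega_{k+2})$.

At $t=0$ the expectations factorize. The constant term vanishes by (6), and the terms linear in $\eta$ have mean zero. What remains is the row component of $\mathcal T\{\mathcal A\,\mathrm E_0(ZU^-)+\mathrm E_0\nabla U^-\}$. Restoring $\mathrm E$ and $U$ costs $O(N^{-1/2}\omega_{k+2})$ again. The same argument applies to columns, and (A.5) finishes the proof.

(ii) Regard $\sigma^a$ as the truth and integrate by parts in the errors. This differentiates the measurements in the direction $h_{z_i^aw_j^a}(T_{ij})/n$. The derivative of $S^b$ is

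$$\kappa_N^{ab}=n^{-2}\sum_{i,j}\langle h_{z_i^aw_j^a},h_{z_i^bw_j^b}\rangle_{ij},$$

whose limit follows from (A.1) and Lemma 1. For $b\ne a$, the logarithmic derivative of the posterior weight of $\sigma^b$ is $O^{ab}$ minus its posterior average over $\sigma^b$, where

$$O^{ab}=n^{-3/2}\sum_{i,j}\langle h_{z_i^aw_j^a},f_{z_i^bw_j^b}\rangle_{ij}.$$

Expanding in the overlaps gives

$$O^{ab}=\text{const}+B\cdot Z^{ab}+O\{N^{-1/2}(1+|Z^{ab}|)^2\}+n^{-3/2}\sum_{i,j}\zeta_{ij}(\sigma^a,\sigma^b).$$

The last term is bounded in every $L^k$ by (A.1). It remains to show that it vanishes in $L^2$.

For two distinct cells, scale their signals by $t^{1/2}$ and $t'^{1/2}$. The expectation of $\zeta_{ij}\zeta_{i'j'}$ is zero if $t=0$ or $t'=0$, because the times in that cell are then independent of the replicas and the other times. Its mixed derivative is $O(n^{-2})$, by two applications of (A.2) with $G=O(1/n)$. Therefore $\mathrm E(\sum\zeta_{ij})^2=O(n^2)$, as required. □

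When $U$ contains no $S^b$, subtracting (A.10) for a fresh replica from (A.10) for replica $a$ gives

$$\mathrm E\{(S^a-S^{\nu+1})U\}=\mathrm{tr}\{BX^a(\Phi_U)\}+\mathrm E(\varrho'U), \tag{A.11}$$

where $\varrho'$ is a difference of two remainders as above.

**Lemma 4.** *Every $\omega_k$ is bounded in $N$.*

**Proof.** Let $k$ be odd, and let $U$ be the $k$th power of an entry of $Z^{12}$. Write $\Phi=\Phi_U$. Call a quantity *controlled* if it is $O(\omega_{k+1}^{k/(k+1)})+o(\omega_{k+1})$.

Since $\mathrm{Id}-\mathcal R\mathcal A$ is invertible, (A.8) and (A.9) show that $\tilde\Phi$ is controlled. The scores have bounded moments. Thus (A.11) and Hölder's inequality show that $\mathrm{tr}(B\Phi^a)$ is controlled for every choice of $h$.

Choose $h_{k'l}=d_{k'}\phi$, with $d\in\mathbb R^{K_r}$. Then $B_r$ is a positive multiple of $d\,c(\phi)^\top$, and $B_c=\mathbf 1e^\top$ for some vector $e$. The contribution $e^\top\Phi_c^a\mathbf 1$ is controlled, because $Z_c^{ab}\mathbf 1=q^{-1/2}\sum_j(y_j^a-\rho)$ has bounded moments. Hence $c(\phi)^\top\Phi_r^ad$ is controlled.

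Also $\mathbf 1^\top\Phi_r^a=0$, because $\mathbf 1^\top Z_r^{ab}$ does not depend on $a$. By (C4), all of $\Phi_r^a$ is controlled, and so is $\Phi_c^a$ by symmetry. The last relation in (A.8), together with (A.9), now controls $\Phi^0$.

Thus $\Phi^{12}$ is controlled. Summing over the entries of $Z^{12}$ gives $\omega_{k+1}\le C\omega_{k+1}^{k/(k+1)}+o(\omega_{k+1})$, so $\omega_{k+1}$ is bounded. □

**Proof of Proposition 1.** Only invertibility remains. For a matrix pair $A$, let $U_A=A\cdot(Z^{12}-Z^{13})$. Since $X^2(\nabla U_A)=A$, relations (A.8), (A.9) and Lemma 4 give

$$(\mathrm{Id}-\mathcal N\mathcal A)X^2(\Phi_{U_A})=\mathcal NA+o(1). \tag{A.12}$$

The range of $\mathrm{Id}-\mathcal N\mathcal A$ is closed, so it contains the range of $\mathcal N$. It therefore contains every $A=(\mathrm{Id}-\mathcal N\mathcal A)A+\mathcal N\mathcal AA$. □

**Proof of Theorem 1.** *Joint normality.* By (A.8), Lemma 2 and Proposition 1, $\mathrm{Id}-\mathcal T\mathcal A$ is invertible on each $\mathcal X_\nu$. Hence

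$$\mathrm E(ZU)=(\mathrm{Id}-\mathcal T\mathcal A)^{-1}\mathcal T\,\mathrm E\nabla U+o(1).$$

This is Wick's recursion, so the moments of $Z$ converge to those of a centered Gaussian array.

The right side of (A.10) has fewer score factors than the left, and its remainder now vanishes. By induction, all joint moments of $(Z,S)$ converge, and their limits are determined by the limiting form of (A.10).

Consider the centered Gaussian array with the limiting covariances. Taking $U$ linear in (A.10) shows that, in this array,

$$S^a-\sum_{b\le\nu,\,b\ne a}B\cdot(Z^{ab}-Z^{a,\nu+1})$$

has covariance $\kappa^{ab}$ with $S^b$ and is uncorrelated with $Z^{bc}$, for $b,c\le\nu$. By Gaussian integration by parts, the array satisfies the limiting form of (A.10) for every polynomial $U$. Its moments are therefore the limiting moments.

The full complete-data score is $\bar S^a=S^a+P^a$, where

$$P^a=N^{-1/2}\sum_iu_{z_i^a}+q^{-1/2}\sum_jv_{w_j^a}=B'\cdot Z^{ba}\qquad(b\ne a).$$

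Thus $(\bar S^a)_a$ converges in moments to an exchangeable centered Gaussian sequence with variance $\mathcal I^{or}(\tau)$.

*The covariance.* Put $\mathcal K=(\mathrm{Id}-\mathcal N\mathcal A)^{-1}\mathcal N$ and $\Phi=\Phi_{U_A}$. Exchanging replicas 2 and 3 gives $\mathrm E(S^4U_A)=\mathrm E(P^4U_A)=0$. By (A.11) and (A.12), $\mathrm E(S^2U_A)\to\mathrm{tr}(B\,\mathcal KA)$. Since $\tilde\Phi^{b2}\mathbf 1=0$,

$$\mathrm E(P^2U_A)=\mathrm E\{(P^2-P^4)U_A\}=\mathrm{tr}(B'\Phi^2)=-\mathrm{tr}\{B'X^2(\Phi)\}.$$

Together these give $\mathrm E(\bar S^2U_A)\to\mathrm{tr}(D\,\mathcal KA)$. Now (A.10) and the identity $U_{B'}=P^2-P^3$ yield

$$\mathrm E(S^1\bar S^2)\to\langle h,h\rangle_Q+\mathrm{tr}(D\,\mathcal KB),$$

$$\mathrm E(P^1\bar S^2)=\mathrm E(P^2\bar S^2)-\mathrm E(U_{B'}\bar S^2)\to\sum_k\pi_ku_k^2+\sum_l\rho_lv_l^2-\mathrm{tr}(D\,\mathcal KB').$$

Their sum is $\mathcal I(\tau)$.

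*The likelihood.* Let $\Delta_N=\mathrm E(\bar S^1|\mathcal D)$. Its $k$th moment is $\mathrm E\prod_{a\le k}\bar S^a$, so $\Delta_N\rightsquigarrow\mathrm N(0,\mathcal I)$. Furthermore,

$$\mathrm E\{(\bar S^1-\Delta_N)^k|\mathcal D\}=\mathrm E\Big\{\prod_{a=2}^{k+1}(\bar S^1-\bar S^a)\Big|\mathcal D\Big\}.$$

Its square is represented by two disjoint sets of replicas. In the Gaussian limit, differences within disjoint sets are independent. The conditional moment therefore converges in $L^2$ to the $k$th moment of $\mathrm N(0,\mathcal I^{or}-\mathcal I)$. Hence the conditional law of $\bar S^1-\Delta_N$ converges in probability to this normal law.

The complete-data likelihood ratio is $L_N^c=\exp\{\bar S^1-\mathcal I^{or}/2+o_P(1)\}$. It is at most $Ce^{\bar S^1}$, which is bounded in $L^2$. Uniform integrability gives

$$L_N=\mathrm E(L_N^c|\mathcal D)=\exp\{\Delta_N+(\mathcal I^{or}-\mathcal I)/2-\mathcal I^{or}/2\}+o_P(1).$$

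Taking logarithms proves the theorem. □

**Proof of Theorem 2.** Given the labels, the $\check\beta_{ij}$ are independent with bounded moments. Also $\bar\beta=\sum\pi_k\rho_l\beta_{kl}+O_P(1/n)$. Hence, uniformly in $i$,

$$a_i^{(e)}=\bar a_{z_i}+\xi_i^{(e)}+O_P(N^{-1/2}),$$

where the $\xi_i^{(e)}$ are conditionally independent and centered, with bounded moments. The same holds for columns. The averages in Step 2 thus have errors $O_P(N^{-1/2})$.

In Step 3, the three noise terms come from disjoint cells. The noise in $W_{ij}$ has variance $O(n)$ and is averaged over order $N^2$ cells. The other two are averaged over order $N$ rows or columns. The error is again $O_P(N^{-1/2})$.

By (C4), the $\bar a_k$ are linearly independent, as are the $\bar b_l$. Almost every whitened slice has simple eigenvalues, so the recovery maps in Steps 2 and 3 are locally Lipschitz. After relabeling, the initial estimator therefore has local coordinates $\tilde\tau=O_P(1)$. These error bounds are uniform for $(\theta,\pi,\rho)$ in a fixed neighborhood and a bounded common curve.

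Suppose that $\mathcal I(\tau)=0$ for some $\tau\ne0$. By Theorem 1, the total variation distance between the models at $0$ and $c\tau$ tends to zero for every fixed $c$. For large $c$, this contradicts the uniform error bound, since distinct relabelings are at local distance of order $\sqrt N$. So $\mathcal I$ is nonsingular.

The function $L_N(\tau)=\mathrm E\{L_N^c(\tau)|\mathcal D\}$ extends to an entire function of $\tau$. The complete-data score has bounded exponential moments, and $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. Hence the supremum of $|L_N|$ on each complex ball has bounded expectation. The entire functions

$$L_N(\tau)-\exp(\tau^\top\Delta_N-\tau^\top\mathcal I\tau/2)$$

are therefore tight by Montel's theorem. By Theorem 1, every weak limit vanishes at real points, and so vanishes identically.

The expansion of $\log L_N$ thus holds with two derivatives, uniformly on real compact sets. The observed information is consistent, and the Newton step gives

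$$\hat\tau=\tilde\tau+\{\mathcal I+o_P(1)\}^{-1}\{\Delta_N-\mathcal I\tilde\tau+o_P(1)\}=\mathcal I^{-1}\Delta_N+o_P(1).$$

Le Cam's third lemma gives regularity, and the convolution theorem gives efficiency. The Wald ellipsoid for the $K_rK_cp$ curve coefficients has limiting coverage $1-\gamma$. By the Cauchy–Schwarz inequality, every set of curves in this ellipsoid lies within the stated bands. □

**Proof of Corollary 1.** For $h_{kl}=d_{kl}\phi$ and $u=v=0$, we have $D=0$. The information for $d$ is then $Q_r\otimes Q_c$, and the convolution theorem gives the bound. By (5), these directions have zero cross-information with the proportions and with curves orthogonal to $\phi$. Theorem 2 therefore gives attainment.

Since $Q_r=\mathrm{diag}(\pi)-\mathrm E\Sigma_r$,

$$(Q_r^{-1})_{kk}\ge\pi_k^{-1}+\pi_k^{-2}\,\mathrm E(\Sigma_r)_{kk}>\pi_k^{-1},$$

and likewise for columns. This proves (i).

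By (A.7) and Gaussian tail bounds, $\mathrm E|\Sigma|=O(e^{-cs})$. Hence $\mathcal N$, $Q_r-\mathrm{diag}(\pi)$ and $Q_c-\mathrm{diag}(\rho)$ are all $O(e^{-cs})$, while $\mathcal A=O(s)$ and $D=O(\sqrt s)$. Substituting in (5) proves (ii). □
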